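# On the Primal-Dual Limit of Convex Problems with Quadratic Growth in Arbitrarily Perforated Plane Domains

Claude

*Autonomous unpublished manuscript*

Let $(\Omega_n)$ be open subsets of a bounded plane region whose Dirichlet Laplacians converge to $-\Delta+\mu$. We show that the measure $\mu$ determines, by an explicit formula, the slice limit of every coercive convex energy $\int j(\nabla u)$ with an asymptotically 2-homogeneous integrand, with or without the constraint $\operatorname{div}u=0$. Nothing is assumed on the size, shape or position of the holes. In particular the Stokes problems converge to the Brinkman problem with coefficient exactly $2\mu$. Their pressures converge in measure, up to constants, on every connected open set where $\mu$ is locally finite. An application is given to optimal design.

## 1. Introduction and notations

Azé and Rahmouni [3, Theorem 3.2] proved that slice convergence of convex perturbation functions passes to the primal and dual functionals, provided the problems are equi-coercive and uniformly qualified. A basic instance of the duality scheme of [14] is incompressible flow, where the constraint is $\operatorname{div}u=0$ and the multiplier is the pressure. Uniform qualification then requires a uniformly bounded right inverse of the divergence, which general domains do not have. What do the primal problems converge to in that case, and do the multipliers follow?

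We answer this for arbitrary sequences of open subsets of a bounded plane region. After extraction, the Dirichlet Laplacians of such a sequence converge to $-\Delta+\mu$ for some measure $\mu$ ([9], [11]). We prove that the Stokes problems then converge, without further extraction, to

$$-\Delta u+2\mu u+\nabla p=f,\qquad \operatorname{div}u=0. \tag{1}$$

The perturbation functions and the dual functionals also converge, but their limits carry the coefficient $\mu$. So the defect of primal-dual stability can be computed exactly. The factor 2 is a case of our main result, Theorem 3.3. For each convex energy satisfying (2) below, the limit contains a term $\int\Phi(u)\,d\mu$. The measure is always that of the Laplacian, and $\Phi$ is given by a convex problem on the unit circle which does not involve the domains.

Earlier results are of two kinds. Explicit limits were obtained for structured perforations. In the periodic case, (1) is due to Allaire [1], and unconstrained nonlinear energies were treated by Sigalotti [21]. For arbitrary perforations and no constraint, [10], [12] and [8] represent the limit along subsequences, by a term that is not identified explicitly. For the Stokes problem on rough domains, see [23] for plane sets with a bounded number of holes and [17] for monotone sequences; in [4] the convergence of the solenoidal spaces is a hypothesis. To our knowledge, an explicit law for arbitrary perforations was not available.

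Section 2 gives an error bound which replaces the qualification condition. Section 3 identifies the primal limit, using the fact that the concentrated part of the energy of plane correctors is asymptotically radial. Section 4 treats the dual functionals and the multipliers, and section 5 the application.

Throughout, $D\subset\mathbb R^2$ is bounded and open, and functions are extended by zero. We write $\|.\|$ and $\langle.,.\rangle$ for the norm and product of $L^2$, and $\xi^\perp=(-\xi_2,\xi_1)$, $\nabla^\perp w=(\nabla w)^\perp$. The unit circle $\mathbb S$ carries its uniform probability $de$. For $\Omega\subset D$ open we set

$$Z(\Omega)=\{u\in H^1_0(\Omega)^2:\operatorname{div}u=0\}.$$

Our spaces are reflexive, so slice convergence $J=\tau_S\text{-}\lim J_n$ is Mosco convergence. This means that $J(u)\le\liminf J_n(u_n)$ whenever $u_n\rightharpoonup u$, and that each $u$ is the strong limit of a *recovery sequence*, satisfying $\limsup J_n(u_n)\le J(u)$.

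Let $\mathcal M_0$ be the set of nonnegative, possibly infinite, Borel measures on $D$ vanishing on sets of zero capacity. For $\mu\in\mathcal M_0$ let $H_\mu=H^1_0(D)\cap L^2(\mu)$, where quasi-continuous representatives are used. Open sets $\Omega_n\subset D$ *$\gamma$-converge* to $\mu$ if, for each $f\in L^2(D)$, the solutions of $-\Delta w=f$ in $H^1_0(\Omega_n)$ converge weakly in $H^1_0(D)$ to the variational solution of $-\Delta w+\mu w=f$ in $H_\mu$. The solutions for $f=1$ are denoted by $h_{\Omega_n}$ and $h_\mu$. The following facts are classical ([10], [11], [12]).

**Proposition 1.1.** *(a) Every sequence of open subsets of $D$ has a $\gamma$-convergent subsequence, and every $\mu\in\mathcal M_0$ is a $\gamma$-limit.*

*(b) $(\Omega_n)$ $\gamma$-converges to $\mu$ if and only if $h_{\Omega_n}\rightharpoonup h_\mu$ in $H^1_0(D)$. In that case weak $H^1$-limits of elements of $H^1_0(\Omega_n)$ belong to $H_\mu$, and for each open $G\subset D$ the sets $\Omega_n\cap G$ $\gamma$-converge in $G$ to the restriction of $\mu$.*

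*(c) The set $\{\varphi h_\mu:\varphi\in C_c^\infty(D)\}$ is dense in $H_\mu$.*

**Lemma 1.2.** *Let $h$ be one of the functions $h_\Omega$, $h_\mu$. Then $\nu=\Delta h+1_D$ is a nonnegative measure on $\mathbb R^2$, of mass $|D|$ and carried by $\overline D$. There is $C=C(D)$ such that, for all $x$ and all $s\in(0,1)$,*

$$\int\log^+\frac1{|x-y|}\,d\nu(y)\le C,\qquad \nu(B(x,s))\le \frac C{|\log s|}.$$

**Proof.** The inequality $\Delta h_\Omega\ge-1_\Omega$ is standard, and $\nu\geq0$ passes to $h_\mu$ in the limit. As $h$ has compact support, $\nu$ has mass $|D|$ and $2\pi h=\log|.|*(\nu-1_D)$. Since $h\ge0$, the potential $-\log|.|*\nu$ is at most that of $1_D$. Both estimates follow. □

We consider convex integrands $j:\mathbb R^{m\times2}\to[0,+\infty)$ such that, for some $c,C>0$,

$$\begin{gathered} j(\xi)\le C(1+|\xi|^2),\qquad j_\infty(\xi)=\lim_{t\to+\infty}t^{-2}j(t\xi)\ \text{ exists for all }\xi,\\ \int_Dj(\nabla u)\,dx\ge c\|\nabla u\|^2-C\quad\text{for all }u\in H^1_0(D)^m.\end{gathered}\tag{2}$$

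For $a\in\mathbb R^m$ we set

$$\Phi(a)=\inf\Big\{\int_{\mathbb S}j_\infty\big(a\otimes e+\beta(e)\otimes e^\perp\big)\,de:\ \beta\in L^2(\mathbb S)^m,\ \int_{\mathbb S}\beta\,de=0\Big\}.\tag{3}$$

When $m=2$, we denote by $\Phi_\sigma(a)$ the same infimum under the additional constraint

$$a\cdot e+\beta(e)\cdot e^\perp=0\quad\text{a.e. on }\mathbb S.\tag{4}$$

The function $\beta^0_a(e)=(a^\perp\cdot e)e-(a\cdot e)e^\perp$ is admissible for $\Phi_\sigma(a)$. Thus $\Phi$ and $\Phi_\sigma$ are finite, convex and positively 2-homogeneous.

## 2. A substitute for the qualification condition

In this section $\Omega\subset D$ is a nonempty open set with smooth boundary. The constants $c,C$ depend on $D$ only, never on $\Omega$. Sums over scales run over $2^{\mathbb Z}$. For a square $Q$ of centre $x_Q$, we write $2Q$ and $3Q$ for its concentric dilates.

Let $S_rf\in H^1_0(\Omega)$ solve $w-r^2\Delta w=f$ in $\Omega$, let $S^0_r$ be the corresponding operator on $\mathbb R^2$, and set

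$$T_r=S_r^0-S_r,\qquad a_r=S_r1.$$

The three operators are symmetric and preserve positivity. For bounded $f$ one has $S_rf\in H^2(\Omega)\cap C^1(\overline\Omega)$. The kernel of $S^0_1$ is positive, radially decreasing and integrable against $\exp(|x|/2)$. Hence, if $Q$ has side $r$,

$$S^0_r1_{3Q}(x)\le C\exp\big(-|x-x_Q|/(2r)\big).\tag{5}$$

If $0\le f\le1$, the function $U=T_rf$ satisfies $U-r^2\Delta U\ge0$ on $\mathbb R^2$. Comparison in a disc gives

$$\int_{\mathbb S}U(x+se)\,de\le\exp(s/r)\,U(x).\tag{6}$$

We shall use the estimate of Caffarelli, Jerison and Kenig [7], which extends the monotonicity formula of [2]: if $w_1,w_2$ are continuous on the unit disc, with $0\le w_i\le1$, $\Delta w_i\ge-1$ and $w_1w_2=0$, then

$$\int_{B(0,s)}|\nabla w_1|^2\int_{B(0,s)}|\nabla w_2|^2\le Cs^4\qquad(0<s\le1/2).\tag{7}$$

Its use to obtain a pointwise gradient bound is in the spirit of [20].

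**Lemma 2.1.** *Let $Q$ be a square of side $r$ and let $A,A'\subset3Q$ be measurable. Set $b=S_r1_A$, $b'=S_r1_{A'}$ and $z=r^2(b\nabla b'-b'\nabla b)$. Then $z\in H^1_0(\Omega)^2$ and*

$$|z|\le Cr,\qquad|\operatorname{div}z|\le1_{3Q},\qquad|\operatorname{curl}z|\le C\exp\big(-|x-x_Q|/(4r)\big)(1+r|\nabla a_r|).$$

*If $p\in L^1(\Omega)$ satisfies $p\ge t_0+t$ on $A\cap\Omega$ and $p\le t_0$ on $A'\cap\Omega$, then*

$$t\,\langle1_A,S_r1_{A'}\rangle\le\int p\operatorname{div}z.\tag{8}$$

**Proof.** By scaling take $r=1$, and write $a=a_1$. The regularity of $b,b'$ gives $z\in H^1_0(\Omega)^2$ and $\operatorname{div}z=1_Ab'-1_{A'}b$. Since $\int_Ab'=\int_{A'}b$, we get (8).

Fix $x_0\in\Omega$ and set
$$\tau=b(x_0)/a(x_0)\in[0,1],\qquad w=b-\tau a,\qquad E=\exp(-|x_0-x_Q|/2).$$
In $\Omega$ one has $\Delta w=w-1_A+\tau$. By (5), on $B(x_0,1)$ we have $w^+\le b\le CE$ and $1_A\le CE$. The functions $w^\pm$ are continuous and vanish outside $\Omega$, so $\Delta w^+\ge-CE$ and $\Delta w^-\ge-1$ on this disc. Also $w^-\le 1$.

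Apply (7) to $w^+/(CE)$ and $w^-$, and let $s\to0$. As $w$ is $C^1$ near $x_0$ and $w(x_0)=0$, we obtain $|\nabla w(x_0)|^4\le CE^2$. Thus in $\Omega$

$$\nabla b=(b/a)\nabla a+y,\qquad|y|\le C\exp(-|x-x_Q|/4),$$

and likewise for $b'$, with a remainder $y'$. The estimates follow from $z=by'-b'y$ and $\operatorname{curl}z=2\det(\nabla b,\nabla b')$. □

Let $\kappa(x)=\exp(-\frac14\sqrt{1+|x|^2})$ and $\kappa_r=r^{-2}\kappa(./r)$.

**Lemma 2.2.** *For every nonnegative $\omega\in L^2(\Omega)$,*

$$\sum_r\|\kappa_r*(\omega\,r|\nabla a_r|)\|^2\le C\|\omega\|^2.$$

**Proof.** Set $\phi_r=\kappa_r*(1-a_{8r})>0$. Since $1-a_{8r}=T_{8r}1$, (6) gives

$$\phi_r\le C(1-a_{8r}),\qquad\text{hence}\qquad\kappa_r*\phi_r\le C\phi_r.$$

Moreover $\phi_r(y)\ge\exp(-|x-y|/(4r))\phi_r(x)$, so that $S_r(\phi_r^{-2})\le C\phi_r^{-2}$. The resolvent identity and Hölder's inequality yield

$$a_r-a_{8r}=\tfrac{63}{64}S_r(1-a_{8r})\ge cS_r\phi_r,\qquad a_r\le(S_r\phi_r)^{2/3}\big(S_r(\phi_r^{-2})\big)^{1/3}.$$

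Therefore $a_r^{3/2}\phi_r\le C(a_r-a_{8r})$. By concavity $a_r^{3/4}\phi_r\le C(a_r^{1/4}-a_{8r}^{1/4})$, and summing gives

$$\sum_ra_r^{3/4}\phi_r\le C.\tag{9}$$

Now write $a=a_r$ and $\zeta=\kappa_r(x-.)$. Test $-r^2\Delta a=1-a$ with $((a+t)^{1/4}-t^{1/4})\zeta$ and let $t\downarrow0$. We get

$$\frac{r^2}4\int_\Omega\zeta a^{-3/4}|\nabla a|^2=\int(1-a)a^{1/4}\zeta-\frac{4r^2}5\int_{\mathbb R^2}(1-a^{5/4})\Delta\zeta\le C\phi_r(x),$$

because $r^2|\Delta\zeta|\le C\zeta$ and $1-a\le1-a_{8r}$. By the Cauchy–Schwarz inequality,
$$|\kappa_r*(\omega r|\nabla a_r|)|^2\le C\phi_r\;\kappa_r*(\omega^2a_r^{3/4}).$$
The integral of the right-hand side is at most $C\int\omega^2a_r^{3/4}\phi_r$. We conclude by (9). □

Choose $c_0>0$ such that the kernel of $S^0_r$ is at least $c_0r^{-2}$ on $3Q\times3Q$ when $Q$ has side $r$, and set $\delta=2^{-13}c_0$. A dyadic square $Q$ of side $r$ is called *good* if $\langle1_{3Q},T_r1_{3Q}\rangle\le\delta r^2$, and *bad* otherwise. If $Q$ is good, then

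$$\langle1_A,S_r1_{A'}\rangle\ge\delta r^2\quad\text{whenever }A,A'\subset3Q\text{ and }|A|,|A'|\ge r^2/64.\tag{10}$$

In particular $|3Q\setminus\Omega|<r^2/64$ for good $Q$, so all large squares are bad. Since $a_r\to1$ locally uniformly in $\Omega$ as $r\to0$, all small squares near a compact subset of $\Omega$ are good. Hence

$$\rho(x)=\min\{\text{side of }Q:\ Q\text{ bad},\ x\in2Q\}$$

is finite and locally bounded away from zero in $\Omega$.

**Lemma 2.3.** *For all $w\in H^1_0(\Omega)$ and $0<\epsilon\le1/2$,*

$$\int_\Omega\frac{w^2}{\rho^2}\le C\|\nabla w\|^2,\qquad\int_{\{\rho\le\epsilon\}}\frac{h_\Omega^2}{\rho^2}\le\frac C{|\log\epsilon|}.$$

**Proof.** We may assume $w\ge0$. Let $w_r(x)$ be the mean of $w$ on $B(x,r/2)$. We have $\sum_rr^{-2}\min(1,r^2t)^2\le Ct$ for $t\geq0$. So the Fourier transform and the spectral theorem give

$$\sum_rr^{-2}\big(\|w-w_r\|^2+\|w-S_r^0w\|^2+\|w-S_rw\|^2\big)\le C\|\nabla w\|^2.\tag{11}$$

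If $Q$ is bad of side $r$, (6) shows that $T_r1_{3Q}\ge c$ on $3Q$. By symmetry of $T_r$, for $x\in 2Q$,

$$w_r(x)\le Cr^{-2}\int_{3Q}w\le Cr^{-2}\int_{3Q}T_rw.\tag{12}$$

Thus $\int_{2Q}w^2\le C\int_{3Q}(|w-w_r|^2+|T_rw|^2)$. Dividing by $r^2$, summing over the bad squares and using (11), we get the first inequality.

Let now $h=h_\Omega$, with $\nu$ as in Lemma 1.2. One has $T_rh=r^2S_r^0\Delta h+r^2a_r\le r^2S^0_r\nu+r^2$. If $Q$ has side $r\le\epsilon$, (5) gives

$$r^{-2}\int_{3Q}T_rh\le\nu(B(x_Q,\sqrt r))+C\exp\big(-1/(2\sqrt r)\big)+9r^2\le C/|\log\epsilon|.$$

As $\Delta h\ge-1$, we also have $h\le h_r+r^2$. By (12), $h\le t:=C/|\log\epsilon|$ on $\{\rho\le\epsilon\}$. It remains to apply the first inequality to $\min(h,t)$, whose Dirichlet integral is $\int\min(h,t)\le t|D|$. □

**Lemma 2.4.** *Let $p\in L^2(\Omega)$ satisfy*

$$\int p\operatorname{div}v\le\|\nabla v\|\quad\text{for all }v\in H^1_0(\Omega)^2.\tag{13}$$

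*There is a locally Lipschitz function $q$ on $\Omega$ with $\|p-q\|+\|\rho\nabla q\|\le C$. For each $\epsilon\in2^{\mathbb Z}$, the set $q(\{\rho>\epsilon\})$ is covered by finitely many intervals of total length at most $C\epsilon^{-3}$.*

**Proof.** *Step 1: oscillation on good squares.* By the Riesz theorem there is $y\in H^1_0(\Omega)^2$ with $\|\nabla y\|\le1$ and

$$\int p\operatorname{div}v=\int\nabla y:\nabla v=\int(\operatorname{div}y\operatorname{div}v+\operatorname{curl}y\operatorname{curl}v).$$

Let $\omega=|\nabla y|$, let $M$ be the Hardy–Littlewood maximal operator, and set

$$g=C_1\Big(M\omega+\Big(\sum_r|\kappa_r*(\omega r|\nabla a_r|)|^2\Big)^{1/2}\Big),\qquad g_Q=\inf_Qg.$$

Lemma 2.2 gives $\|g\|\le C$. For a suitable constant $C_1$, the fields of Lemma 2.1 satisfy $|\int p\operatorname{div}z|\le\delta r^2g_Q$.

Let $m_Q$ be a median of $p$ on $Q$, and let $E_Q=\{x\in3Q:|p-m_Q|>g_Q\}$. For $t>g_Q$, apply (8) and (10) to the parts of $3Q$ where $p\ge m_Q+t$ and where $p\le m_Q$. Doing the same for $-p$, we get

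$$|E_Q|\le|Q|/32\quad\text{for every good }Q.\tag{14}$$

If $E_Q$ occupies less than half of a square $R\subset3Q$, then $|m_R-m_Q|\le g_Q$. For good $Q$ this applies to its eight neighbours and its four children.

*Step 2: chains of good squares.* Let $Q_r(x)$ be the dyadic square of side $r$ containing $x$. For $x\in\Omega$ set

$$P(x)=\sup\{|m_{Q_r(x)}-p(x)|:\ Q_s(x)\text{ is good for all }s\le r\}.$$

We show that $\|P\|\le C$, by adapting the stopping argument of [16]. For good $Q$, call *exceptional* the maximal dyadic squares $R\subset Q$ with $|R\cap E_Q|>|R|/16$. By (14) they cover at most half of $Q$. By maximality $E_Q$ occupies at most a quarter of each of them. The *successors* of $Q$ are the maximal good squares contained in an exceptional square of $Q$.

Let $\mathcal F$ consist of the maximal good squares and all their iterated successors. For $Q\in\mathcal F$, let $Q^\circ$ be $Q$ minus its successors. These sets are disjoint and $|Q^\circ|\ge|Q|/2$. Almost every point lies in finitely many squares of $\mathcal F$.

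Let $R=Q_r(x)$ be as in the definition of $P(x)$, and let $Q^1$ be the smallest square of $\mathcal F$ containing $R$. Then $R$ lies in no exceptional square of $Q^1$, so $|m_R-m_{Q^1}|\le g_{Q^1}$. If $x$ lies in an exceptional square $Q^2$ of $Q^1$, then $Q^2\subset R$. Hence $Q^2$ is good, is a successor of $Q^1$, and satisfies $|m_{Q^2}-m_{Q^1}|\le g_{Q^1}$. Continuing, we reach for almost every $x$ a square $Q^k$ none of whose exceptional squares contains $x$. By Lebesgue's theorem we may assume $x\notin E_{Q^k}$. Therefore $P\le2\sum_{Q\in\mathcal F}g_Q1_Q$ a.e. For $f\ge0$,

$$\int Pf\le2\sum_{Q\in\mathcal F}g_Q\int_Qf\le C\sum_{Q\in\mathcal F}\int_{Q^\circ}g\,Mf\le C\|f\|,$$

which proves the claim.

*Step 3: construction of $q$.* Let $p_r=\sum m_Q\eta_Q$, where $Q$ runs over the dyadic squares of side $r$ and $(\eta_Q)$ is a smooth partition of unity with $\operatorname{supp}\eta_Q\subset2Q$ and $|\nabla\eta_Q|\le C/r$. Let $d_r$ be the distance to the union of the bad squares of side $r$, and set

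$$\theta_r=(1-2d_r/r)^+,\qquad\pi_r=\theta_{2r}\prod_{s\le r}(1-\theta_s),\qquad q=\sum_r\pi_rp_r.$$

By telescoping, $(\pi_r)$ is a locally finite partition of unity in $\Omega$, and $\sum_{r\geq s}\theta_{2r}\prod_{s<s'\le r}(1-\theta_{s'})\le1$ for each $s$. It follows that

$$\sum_r|\nabla\pi_r|\le2\sum_s|\nabla\theta_s|\le8/\rho.$$

If $\pi_r(x)>0$, then $\rho(x)\le2r$ and $Q_s(x)$ is good for all $s\le r$. At such a point Step 1 gives $|p_r-m_{Q_r(x)}|\le g_{Q_r(x)}$ and $|\nabla p_r|\le Cg/r$. Since

$$\nabla q=\sum_r\pi_r\nabla p_r+\sum_r(p_r-p)\nabla\pi_r,$$

and $\nabla\pi_r=0$ a.e. on $\{\pi_r=0\}$, we obtain $|p-q|+\rho|\nabla q|\le C(g+P)$.

Finally suppose that $\rho(x)>\epsilon$ and $\pi_r(x)>0$. Then $r\ge\epsilon$, the square $Q_\epsilon(x)$ is good, and

$$|p_r(x)-m_{Q_\epsilon(x)}|\le2\sum_{s\ge\epsilon}g_{Q_s(x)}\le2\sum_{s\geq\epsilon}\|g\|/s\le C/\epsilon.$$

Thus $|q(x)-m_{Q_\epsilon(x)}|\le C/\epsilon$. There are at most $2|D|\epsilon^{-2}$ good squares of side $\epsilon$, which ends the proof. □

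**Theorem 2.5.** *Let $v,w\in H^1_0(\Omega)^2$ with $|w|\le Lh_\Omega$, and let $\epsilon\le1/2$ be a power of 2. Then*

$$\inf_{z\in Z(\Omega)}\|\nabla(v-z)\|\le C\Big(\|\nabla(v-w)\|+\frac L{\sqrt{|\log\epsilon|}}+\frac{\|\operatorname{div}v\|}{\epsilon^3}\Big).\tag{15}$$

**Proof.** The annihilator of $Z(\Omega)$ is the closure of the range of the adjoint of the divergence. So the left-hand side is the supremum of $\int p\operatorname{div}v$ over all $p$ satisfying (13). For such a $p$ take $q$ from Lemma 2.4, let $I$ be the union of the intervals given there, and set $\tau(t)=|I\cap(-\infty,t)|$. For $v\in C^\infty_c(\Omega)^2$,

$$\begin{aligned}\int p\operatorname{div}v&=\int(p-q+\tau(q))\operatorname{div}v-\int_{\{q\notin I\}}\nabla q\cdot v\\&\le C\epsilon^{-3}\|\operatorname{div}v\|+C\|1_{\{\rho\le\epsilon\}}v/\rho\|.\end{aligned}$$

By Lemma 2.3 this inequality extends to all $v\in H^1_0(\Omega)^2$. Write $v=(v-w)+w$ and apply the two estimates of that lemma. □

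**Remark 2.6.** A Nečas-type inequality involving a decomposition weighted by the distance to the boundary is given in [24]. That weight does not satisfy Hardy's inequality uniformly in $\Omega$, which is why we use $\rho$.

## 3. The primal limit

From now on $(\Omega_n)$ is any sequence of open subsets of $D$ which $\gamma$-converges to $\mu$. We set

$$h_n=h_{\Omega_n},\qquad h=h_\mu,\qquad W_n=h_n-h,$$

and we write $\nabla W_n=|\nabla W_n|e_n$ with $e_n:D\to\mathbb S$ measurable. Around a single hole, $W_n$ behaves like a multiple of $\log|x|$. Then $\psi(e_n)\nabla^\perp W_n$ is the gradient of a function of the polar angle whenever $\psi$ has mean zero. The key lemma says that this remains asymptotically true for arbitrary holes.

**Lemma 3.1.** *One has $\nabla W_n\to0$ in $L^1$. If $\psi\in C^\infty(\mathbb S)$ has mean zero, there are $y_n\in H^1_0(\Omega_n)$ such that $|y_n|\le h_n$, $y_n\to0$ uniformly, and*

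$$\|\nabla y_n-\psi(e_n)\nabla^\perp W_n\|\to0.$$

**Proof.** Let $\nu_n,\nu$ be the measures of Lemma 1.2. Then $\nu_n\to\nu$ weakly, and
$$\nabla W_n=K*(\nu_n-\nu),\qquad K(x)=\frac{x}{2\pi|x|^2}.$$
For $s<1/4$ set $K_s=\chi(|x|/s)K$, where $0\le\chi\le1$ is continuous, equals 1 near 0 and vanishes on $[1,\infty)$. As $K-K_s$ is continuous, $(K-K_s)*(\nu_n-\nu)\to0$ uniformly on $D$. Since $\|K_s\|_{L^1}\le s$, the first assertion follows.

The integral $\int|K_s(x-y)||K_s(x-y')|\,dx$ is at most $C(1+\log^+\frac1{|y-y'|})$, and it vanishes for $|y-y'|\ge2s$. By Lemma 1.2, the functions $|K_s|*\nu_n$ and $|K_s|*\nu$ belong to $L^2$, and

$$\big\||K_s|*\nu\big\|\to0\quad\text{as }s\to0.\tag{16}$$

Write $\hat x=x/|x|$. Let $\Psi$ be a primitive of $\psi$ on $\mathbb S$ with respect to the angle, and set

$$Y_n(x)=\frac1{2\pi}\int\Psi(\widehat{x-y})\,d(\nu_n-\nu)(y).$$

Split this bounded kernel with the same cut-off. The inner part contributes at most $C/|\log s|$ by Lemma 1.2, and the outer part is continuous. So $Y_n\to0$ uniformly on $D$. The map $\Theta(\xi)=\psi(\hat\xi)\xi^\perp$ is Lipschitz and positively homogeneous, and $\nabla Y_n=\Theta(K)*(\nu_n-\nu)$. We claim that

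$$\nabla Y_n-\Theta(\nabla W_n)\to0\quad\text{in }L^2(D).\tag{17}$$

Since $\Theta(K)=\Theta(K_s)+\Theta(K-K_s)$, the left-hand side differs from

$$E_{n,s}=\Theta(K_s)*\nu_n-\Theta(K_s*\nu_n)$$

by at most $C|K_s|*\nu$ plus a term tending uniformly to zero as $n\to\infty$.

Fix $x$ such that the measure $d\alpha(y)=|K_s(x-y)|\,d\nu_n(y)$ is finite and nonzero. Let $\omega(y)=\widehat{x-y}$, and let $\bar\omega$ be its $\alpha$-mean. Then $E_{n,s}(x)=\int(\Theta(\omega)-\Theta(\bar\omega))\,d\alpha$, whence

$$|E_{n,s}(x)|^2\le C\alpha(\mathbb R^2)\int|\omega-\bar\omega|^2d\alpha=\frac C2\iint|\omega(y)-\omega(y')|^2\,d\alpha(y)\,d\alpha(y').$$

Now consider

$$\int_{\mathbb R^2}\frac{|\widehat{x-y}-\widehat{x-y'}|^2}{|x-y|\,|x-y'|}\,dx.$$

This integral is finite, the integrand being $O(|x|^{-4})$ at infinity. By scaling it does not depend on $y\ne y'$. Therefore

$$\|E_{n,s}\|^2\le C(\nu_n\otimes\nu_n)(\{|y-y'|<2s\})\le C/|\log s|.$$

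Together with (16), this proves (17).

Set $t_n=\|Y_n\|_{L^\infty(D)}+1/n$ and $y_n=Y_n\min(1,h_n/t_n)\in H^1_0(\Omega_n)$. Then $|y_n|\le\min(h_n,t_n)$ and, on $D$,

$$|\nabla y_n-\nabla Y_n|\le1_{\{h_n<t_n\}}(|\nabla Y_n|+|\nabla h_n|).$$

We have $\int_{\{h_n<t_n\}}|\nabla h_n|^2\le t_n|D|$. Also $\int_{\{h_n<t_n\}}|\nabla h|^2\to0$, because $h_n\to h$ in measure and $\nabla h=0$ a.e. on $\{h=0\}$. With (17), this shows that $\nabla y_n-\nabla Y_n\to0$ in $L^2(D)$. □

The next lemma is an analogue of two-scale convergence [18], in which the direction $e_n$ replaces the periodic variable. Let $\Lambda=h^2\mu\otimes de$, a finite measure on $\overline D\times\mathbb S$. For $\Sigma\in\mathcal C:=C(\overline D\times\mathbb S;\mathbb R^{m\times2})$ set

$$[\Sigma]_n(x)=\Sigma(x,e_n(x))\,|\nabla W_n(x)|.$$

By Proposition 1.1(c), each $u\in H_\mu$ vanishes $\mu$-a.e. on $\{h=0\}$. So $u/h\in L^2(h^2\mu)$, with norm $\|u\|_{L^2(\mu)}$.

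**Lemma 3.2.** *(a) Let $k$ be convex on $\mathbb R^{m\times2}$, with $|k|\le C(1+|.|^2)$, and assume that $k_\infty=\lim_{t\to\infty} t^{-2}k(t\,.)$ exists. For all $G\in L^2(D)^{m\times2}$ and $\Sigma\in\mathcal C$,*

$$\int_Dk(G+[\Sigma]_n)\,dx\to\int_Dk(G)\,dx+\int k_\infty(\Sigma)\,d\Lambda.$$

*(b) Let $u_n\in H^1_0(\Omega_n)^m$ converge weakly to $u$ in $H^1$. Along a subsequence,*

$$\int\nabla u_n:[\Sigma]_n\,dx\to\int\Xi:\Sigma\,d\Lambda\quad\text{for all }\Sigma\in\mathcal C,$$

*where*

$$\Xi=\frac uh\otimes e+\beta\otimes e^\perp,\qquad\beta\in L^2(\Lambda)^m,\qquad\int_{\mathbb S}\beta(x,e)\,de=0.\tag{18}$$

*If $m=2$ and $(\operatorname{div}u_n)$ is bounded in $L^\infty$, then $\operatorname{tr}\Xi=0$.*

**Proof.** Let $\varphi\in C^\infty(\mathbb R^2)$, let $\psi\in C^\infty(\mathbb S)$ have mean zero, and let $v_n\rightharpoonup v$ in $H^1_0(D)$. Apply the identity
$$\int\varphi\nabla y\cdot\nabla^\perp v_n=-\int y\nabla\varphi\cdot\nabla^\perp v_n$$
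with $y=W_n$, and with $y=y_n$ from Lemma 3.1. We get

$$\int\varphi\,\nabla^\perp W_n\cdot\nabla v_n\to0,\qquad\int\varphi\,\psi(e_n)\nabla W_n\cdot\nabla v_n\to0.\tag{19}$$

If moreover $v_n\in H^1_0(\Omega_n)$, test the equation of $h_n$ with $\varphi v_n$ and that of $h$ with $\varphi v$. Passing to the limit and subtracting,

$$\int\varphi\,\nabla W_n\cdot\nabla v_n\to\int\varphi hv\,d\mu.\tag{20}$$

Take $v_n=h_n$ in (20) and $v_n=W_n$ in (19). By the Stone–Weierstrass theorem,

$$\int\zeta(x,e_n(x))|\nabla W_n|^2\,dx\to\int\zeta\,d\Lambda\quad\text{for all }\zeta\in C(\overline D\times\mathbb S).\tag{21}$$

For (a) we argue as in [6]. By convexity, $|k(\xi)-k(\xi')|\le C(1+|\xi|+|\xi'|)|\xi-\xi'|$, and the limit defining $k_\infty$ is locally uniform. Hence for each $\eta>0$

$$R_n:=|k(G+[\Sigma]_n)-k(G)-k_\infty([\Sigma]_n)|\le\eta|[\Sigma]_n|^2+C_\eta(1+|G|^2).$$

By Lemma 3.1, $R_n\to0$ in measure. Dominated convergence applied to $(R_n-\eta|[\Sigma]_n|^2)^+$, followed by $\eta\to0$, gives $\int R_n\to0$. Then (a) follows from (21) with $\zeta=k_\infty(\Sigma)$.

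In (b), the linear forms are bounded on the separable space $\mathcal C$, so a subsequence converges pointwise. By (21) the limit is continuous for the norm of $L^2(\Lambda)$, hence is given by some $\Xi\in L^2(\Lambda)^{m\times2}$. Apply (19) and (20) to the components of $u_n$. The second limit in (19), together with (20), says that $\Xi e=u/h$. The first says that $\beta=\Xi e^\perp$ has mean zero in $e$. For the last assertion take $\Sigma=\zeta\,\mathrm{Id}$ and use $\nabla W_n\to0$ in $L^1$. □

On $L^2(D)^m$ we define

$$J_n(u)=\int_Dj(\nabla u)\,dx\ \text{ if }u\in H^1_0(\Omega_n)^m,\qquad J(u)=\int_Dj(\nabla u)\,dx+\int\Phi(u)\,d\mu\ \text{ if }u\in H_\mu^m,$$

with the value $+\infty$ elsewhere. For $m=2$ we define in the same way

$$J_n^\sigma(u)=\int_Dj(\nabla u)\,dx\ \text{ if }u\in Z(\Omega_n),\qquad J^\sigma(u)=\int_Dj(\nabla u)\,dx+\int\Phi_\sigma(u)\,d\mu\ \text{ if }u\in Z_\mu,$$

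where $Z_\mu=Z(D)\cap(H_\mu\times H_\mu)$. We can now prove the main result.

**Theorem 3.3.** *Let $D\subset\mathbb R^2$ be bounded and open, let the open sets $\Omega_n\subset D$ $\gamma$-converge to $\mu\in\mathcal M_0$, and let $j$ be a convex integrand satisfying (2). Then, in $L^2(D)^m$,*

$$J=\tau_S\text{-}\lim_{n\to\infty}J_n\qquad\text{and, if }m=2,\qquad J^\sigma=\tau_S\text{-}\lim_{n\to\infty}J_n^\sigma.$$

*In the second case, at each point of $Z_\mu$ the recovery sequence can be taken in $C_c^\infty(\Omega_n)^2$.*

**Proof.** *Lower bound.* Let $u_n\rightharpoonup u$ in $L^2$. Passing to a subsequence, we may assume that the energies converge to a finite limit. By (2), $u_n\rightharpoonup u$ in $H^1_0(D)^m$, and so $u\in H_\mu^m$. Let $\Xi$ be given by Lemma 3.2(b).

For $\eta>0$ set $k=j+\eta|.|^2$. Its conjugate $k^*$ has quadratic growth. The functions $t^{-2}k(t\,.)$ are uniformly coercive and converge locally uniformly, so their conjugates $t^{-2}k^*(t\,.)$ converge to $(k_\infty)^*$. Fenchel's inequality gives

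$$\int_Dk(\nabla u_n)\ge\int_D\nabla u_n:(G+[\Sigma]_n)-\int_Dk^*(G+[\Sigma]_n).$$

By Lemma 3.2 the right-hand side tends to

$$\int_D\big(\nabla u:G-k^*(G)\big)\,dx+\int\big(\Xi:\Sigma-(k_\infty)^*(\Sigma)\big)\,d\Lambda.$$

Take the supremum over $G\in L^2$ and over $\Sigma\in\mathcal C$, which is dense in $L^2(\Lambda)^{m\times2}$. Then let $\eta\to0$. We obtain

$$\lim_{n\to\infty}\int_Dj(\nabla u_n)\ge\int_Dj(\nabla u)+\int j_\infty(\Xi)\,d\Lambda.\tag{22}$$

By (3) and (18), the last term is at least $\int\Phi(u/h)h^2d\mu=\int\Phi(u)\,d\mu$. If $\operatorname{div}u_n=0$, or merely if $(\operatorname{div}u_n)$ is bounded in $L^\infty$, then $\operatorname{tr}\Xi=0$. This is the constraint (4), so $\Phi$ can be replaced by $\Phi_\sigma$.

*Upper bound.* We treat $J^\sigma$. The proof for $J$ is the same, with $\beta^0=0$ and without the projection at the end. Choose smooth open sets $\Omega_n'\Subset\Omega_n$ with $\|\nabla(h_{\Omega_n'}-h_n)\|\le1/n$. They $\gamma$-converge to $\mu$ by Proposition 1.1(b). Elements of $Z(\Omega_n')$ can be mollified within $\Omega_n$. So it suffices to find a recovery sequence when the sets $\Omega_n$ are smooth.

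Let $u\in Z_\mu$ and $\eta>0$. If $\beta$ is admissible for $\Phi_\sigma(a)$, then $\beta+\beta^0_{a'-a}$ is admissible for $\Phi_\sigma(a')$. Using the continuity of $\Phi_\sigma$, a finite partition of the unit sphere and homogeneity, we obtain a measurable choice $a\mapsto\beta_a$ of admissible functions, with $\|\beta_a\|_{L^2(\mathbb S)}\le C_\eta|a|$ and cost at most $\Phi_\sigma(a)+\eta|a|^2$. Define $\Xi$ by (18) with $\beta(x,.)=\beta_{u(x)/h(x)}$. Then $\operatorname{tr}\Xi=0$ and

$$\int j_\infty(\Xi)\,d\Lambda\le\int\big(\Phi_\sigma(u)+\eta|u|^2\big)\,d\mu.\tag{23}$$

Choose $\varphi^k\in C^\infty_c(D)^2$ such that $u^k=\varphi^kh$ tends to $u$ in $H_\mu\times H_\mu$. Choose finite sums $\beta^k=\sum_i\varphi^k_i(x)\psi^k_i(e)$ tending to $\beta$ in $L^2(\Lambda)^2$, with smooth factors and each $\psi_i^k$ of mean zero. Then
$$\Xi^k=\varphi^k\otimes e+\beta^k\otimes e^\perp\to\Xi\quad\text{in }L^2(\Lambda)^{2\times2}.$$
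Let $y^k_{i,n}$ be associated with $\psi^k_i$ by Lemma 3.1, and set

$$v^k_n=\varphi^kh_n+\sum_i\varphi^k_iy^k_{i,n}\in H^1_0(\Omega_n)^2.$$

There are constants $L_k$ with $|v^k_n|\le L_kh_n$. As $n\to\infty$, we have $v_n^k\to u^k$ and $\nabla v^k_n-\nabla u^k-[\Xi^k]_n\to0$ in $L^2$. Lemma 3.2(a) therefore yields

$$\begin{aligned}
\lim_n\int_Dj(\nabla v^k_n)&=\int_Dj(\nabla u^k)+\int j_\infty(\Xi^k)\,d\Lambda,\\
\lim_n\|\nabla(v^k_n-v^l_n)\|^2&=\|\nabla(u^k-u^l)\|^2+\|\Xi^k-\Xi^l\|^2_{L^2(\Lambda)},\\
\lim_n\|\operatorname{div}v^k_n\|^2&=\|\operatorname{div}u^k\|^2+\|\operatorname{tr}\Xi^k\|^2_{L^2(\Lambda)}.
\end{aligned}$$

Let $z^k_n$ be the projection of $v^k_n$ on $Z(\Omega_n)$ for the Dirichlet norm. Apply (15) with $v=v^k_n$ and $w=v^l_n$. Let successively $n\to\infty$, $k\to\infty$, $\epsilon\to0$ and $l\to\infty$. This gives

$$\lim_k\limsup_n\|\nabla(v^k_n-z^k_n)\|=0.$$

The energy is Lipschitz on bounded subsets of $H^1_0(D)^2$. With (23) we deduce

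$$\lim_k\limsup_n\|z^k_n-u\|=0,\qquad\limsup_k\limsup_nJ^\sigma_n(z^k_n)\le J^\sigma(u)+\eta\int|u|^2d\mu.$$

A diagonal argument in $k$ and $\eta$ ends the proof. □

For $f\in L^2(D)^2$, let $R_\Omega f$ be the Stokes velocity, that is, the minimizer of $\frac12\|\nabla u\|^2-\langle f,u\rangle$ on $Z(\Omega)$. Let $B_\mu f$ be the Brinkman velocity, that is, the minimizer of $\frac12\|\nabla u\|^2+\frac12\int|u|^2d\mu-\langle f,u\rangle$ on $Z_\mu$.

**Corollary 3.4.** *If $(\Omega_n)$ $\gamma$-converges to $\mu$, then $R_{\Omega_n}f\rightharpoonup B_{2\mu}f$ in $H^1_0(D)^2$ for every $f\in L^2(D)^2$. The converse holds when $\mu\in\mathcal M_0$ is locally finite in $D$.*

**Proof.** Take $j=\frac12|.|^2$. Let $\beta$ be admissible for $\Phi_\sigma(a)$. Since $\beta^0_a=a^\perp-2(a\cdot e)e^\perp$, we have

$$\int_{\mathbb S}\beta\cdot\beta^0_a\,de=2\int_{\mathbb S}(a\cdot e)^2de=|a|^2.$$

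As $|\beta_a^0|=|a|$, it follows that $\int_{\mathbb S}|\beta|^2de\ge|a|^2$, with equality for $\beta^0_a$. Hence

$$\Phi(a)=\tfrac12|a|^2,\qquad\Phi_\sigma(a)=|a|^2.$$

The minimizers are bounded in $H^1_0(D)^2$, so Theorem 3.3 gives the first assertion.

Conversely, let $\mu'$ be the $\gamma$-limit of a subsequence. Then $B_{2\mu'}=B_{2\mu}$, so the two limit functionals have the same conjugate and coincide. For $\varphi\in C_c^\infty(D)$, evaluate them at $\nabla^\perp(\varphi\cos tx_1)$ and $\nabla^\perp(\varphi\sin tx_1)$ and add. We find that $|\nabla\varphi|^2+t^2\varphi^2$ has the same finite integral for $\mu$ and $\mu'$, for all $t$. Thus $\mu'=\mu$, and we conclude by Proposition 1.1. □

**Remark 3.5.** Theorem 3.3 is specific to the plane. For periodic holes in higher dimension, $\mu$ is given by the capacity of the model hole [9], and the Brinkman coefficient by its drag matrix [1]. Rotating an elongated hole changes the second and not the first.

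**Remark 3.6.** Take a constant sequence and $j=|.|^2$. The last assertion of Theorem 3.3 shows that solenoidal test fields are dense in $Z(\Omega)$ for every bounded open $\Omega\subset\mathbb R^2$. Our results are thus the same for both usual definitions of the solenoidal space. On this distinction see [15], and see [23], [13] for plane results under conditions on the complement.

## 4. Primal-dual behaviour

Let $m=2$, $X=L^2(D)^2$, $U=H^{-1}(\mathbb R^2)$ and $f\in X$. The perturbation functions on $X\times U$ are

$$F_n(u,g)=J_n(u)-\langle f,u\rangle,\qquad F(u,g)=J(u)-\langle f,u\rangle\qquad\text{if }\operatorname{div}u=g,$$

with the value $+\infty$ otherwise.

**Theorem 4.1.** *Under the assumptions of Theorem 3.3,*

$$F=\tau_S\text{-}\lim_{n\to\infty} F_n,\qquad F^*(0,.)=\tau_S\text{-}\lim_{n\to\infty} F_n^*(0,.),$$

*whereas the slice limit of $(F_n(.,0))$ is*

$$u\longmapsto F(u,0)+\int(\Phi_\sigma-\Phi)(u)\,d\mu.\tag{24}$$

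*No $F_n$ has a duality gap. The gap between the two limit problems is at least $\int(\Phi_\sigma-\Phi)(\bar u)\,d\mu$, for any minimizer $\bar u$ of (24).*

**Proof.** The divergence is continuous from $X$ to $U$. So the convergence of $(F_n)$ and of $(F_n(.,0))$ follows from Theorem 3.3.

For $p\in U^*=H^1(\mathbb R^2)$ one has $F_n^*(0,p)=J_n^*(f-\nabla p)$, and likewise for $F$. Let $f_n\rightharpoonup f_0$ in $X$. The minimizers of $J_n-\langle f_n,.\rangle$ are bounded in $H^1_0(D)^2$, hence relatively compact in $X$. Theorem 3.3 then gives $J_n^*(f_n)\to J^*(f_0)$. This proves the convergence of the dual functionals.

By coercivity, the value functions of $F_n$ and $F$ are proper and lower semicontinuous, so these schemes have no gap. In particular $\inf F^*(0,.)=-\min F(.,0)\ge-F(\bar u,0)$, which gives the last assertion. □

**Remark 4.2.** All assumptions of [3, Theorem 3.2] hold here except uniform qualification. Formula (24) is the exact correction to its primal conclusion. The correction vanishes when $\mu$ takes only the values $0$ and $+\infty$, for instance when the limit is the Dirichlet problem on an open set. The scheme is then stable without any qualification.

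Although the dual functionals converge to the problem with coefficient $\mu$, the Stokes pressures follow the primal limit (1). Let $u_n=R_{\Omega_n}f$ and $u=B_{2\mu}f$. Let $G\subset D$ be a connected open set in which $\mu$ is locally finite. By the de Rham theorem ([22, Chapter II]) there are $p_n\in L^2_{\rm loc}(\Omega_n)$ and $p\in L^1_{\rm loc}(G)$ such that

$$\int p_n\operatorname{div}z=\int\nabla u_n:\nabla z-\langle f,z\rangle\quad\text{for all }z\in C_c^\infty(\Omega_n)^2,\tag{25}$$

$$\int p\operatorname{div}z=\int\nabla u:\nabla z+2\int u\cdot z\,d\mu-\langle f,z\rangle\quad\text{for all }z\in C_c^\infty(G)^2.\tag{26}$$

**Theorem 4.3.** *For any such choice of $p_n$ and $p$, there are constants $c_n$ such that $p_n-c_n\to p$ in measure on $G$.*

**Proof.** Let $G'\Subset G$ be open and connected. By Proposition 1.1(b) there are smooth open sets $O_n\Subset\Omega_n\cap G'$ which $\gamma$-converge to $\mu$ in $G'$. Fix a square $Q\supset D$, of side $r$. By Rellich's theorem, the operators $S_r$ of the sets $O_n$ converge in norm on $L^2(G')$ to $S=(I+r^2(-\Delta+\mu))^{-1}$. The domain of the limit form lies between $C_c^\infty(G')$ and $H^1_0(G')$. So this form is irreducible, and $S$ maps nonzero nonnegative functions to a.e. positive ones ([19, Chapter 2]).

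Let $c_n$ be a median of $p_n-p$ on $G'$. For $t>0$ set

$$A_n=G'\cap\{p_n-p\ge c_n+t\},\qquad A_n'=G'\cap\{p_n-p\le c_n\}.$$

Let $z_n\in H^1_0(O_n)^2$ be the corresponding fields of Lemma 2.1. Since $r\|\nabla a_r\|\le|D|^{1/2}$, they are bounded in $H^1\cap L^\infty$, and $|\operatorname{div}z_n|\le1$. Along a subsequence, $z_n\rightharpoonup z$, $1_{A_n}\rightharpoonup\alpha$ and $1_{A_n'}\rightharpoonup\alpha'\neq0$.

One has
$$\|\nabla u_n\|^2=\langle f,u_n\rangle\to\langle f,u\rangle=\|\nabla u\|^2+2\int|u|^2d\mu.$$
The lower bound in Theorem 3.3 was proved for bounded divergences, so it applies to $u_n+sz_n$ for every real $s$. Expanding the squares and letting $s\to0^\pm$, we get

$$\int\nabla u_n:\nabla z_n\to\int\nabla u:\nabla z+2\int u\cdot z\,d\mu.$$

Equation (25) holds for $z_n$ by density. Equation (26) holds for $z$ by mollification, since $z$ has compact support in $G$ and both $z$ and $\operatorname{div}z$ are bounded. As $\operatorname{div}z_n\to\operatorname{div}z$ weakly* in $L^\infty$, we obtain $\int(p_n-p)\operatorname{div}z_n\to0$.

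By (8), $t\langle\alpha,S\alpha'\rangle\le0$, hence $\alpha=0$. Thus $|A_n|\to0$ for the whole sequence. The same argument applies to $p-p_n$, so $p_n-c_n\to p$ in measure on $G'$. The constants attached to two nested sets $G'$ differ by a null sequence, and we conclude by exhausting $G$. □

## 5. Example of application

Let $f,y_d\in L^2(D)^2$, let $N>0$, and let $\mathcal K\subset L^2(D)^2$ be nonempty, closed and convex. We choose both an obstacle and a distributed control in order to approach the velocity $y_d$:

$$\inf\Big\{\frac12\|R_\Omega(f+v)-y_d\|^2+\frac N2\|v\|^2:\ \Omega\subset D\text{ open},\ v\in\mathcal K\Big\}.\tag{27}$$

The operators $R_\Omega$ are symmetric and uniformly bounded from $L^2(D)^2$ to $H^1_0(D)^2$. Hence the convergence in Corollary 3.4 holds in the operator norm of $L^2(D)^2$. By Proposition 1.1(a),

$$\overline{\{R_\Omega:\ \Omega\subset D\text{ open}\}}=\{B_\mu:\ \mu\in\mathcal M_0\},$$

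and this set is compact. The optimal control and the optimal value depend continuously on the operator, by strong convexity in $v$. So the value of (27) is

$$\min\Big\{\frac12\|B_\mu(f+v)-y_d\|^2+\frac N2\|v\|^2:\ \mu\in\mathcal M_0,\ v\in\mathcal K\Big\}.\tag{28}$$

Let $(\Omega_n)$ be a minimizing sequence, with optimal controls $v_n$ and states $y_n$. After extraction it $\gamma$-converges to some $\mu$. Then $(v_n,y_n)$ converges strongly in $L^2$ to a pair $(\bar v,\bar y)$, where $(2\mu,\bar v)$ solves (28). The adjoint states $R_{\Omega_n}(y_n-y_d)$ converge strongly in $L^2$ to $B_{2\mu}(\bar y-y_d)$.

Replacing obstacles by a scalar friction coefficient is the usual model in the topology optimization of Stokes flow [5]. For (27), with coefficients in $\mathcal M_0$, it is the exact relaxation: no arrangement of plane obstacles produces an anisotropic or nonlocal friction law.
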